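\documentclass[a4paper]{article}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{teor}{Theorem}
\newtheorem{utv}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{sled}{Corollary}

\newcommand{\E}{\mathbf{E}}
\newcommand{\M}{{\cal M}}

\title{The price of blind branching in the Branch-and-Bound method\\ for subset sum and knapsack problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Consider the Branch-and-Bound method which closes a subproblem exactly when all its completions are feasible or all
are infeasible. For the subset sum problem, branching on the heaviest free item is known to give a tree whose number of
leaves is at most the sum of the two middle binomial coefficients. We ask what can be achieved by a {\em blind} rule,
that is, a deterministic rule which sees only the current partial assignment and none of the input data. We construct
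an explicit blind rule which attains the same bound asymptotically for every problem with $n$ variables and at most
$n^{1/9}$ knapsack constraints. If the number of constraints is unrestricted, the worst case of the best blind rule is
asymptotically the sum of the {\em three} middle binomial coefficients, while two suffice for a rule chosen from the data
and, in expectation, for a random rule. More generally, if no $t$ items fit together, where $t\le n/2+1$, the best blind
guarantee is $(1+o(1))\bigl(\binom nt+\binom n{t-1}+\binom n{t-2}\bigr)$ leaves. For $t\le n/16$ this formula holds with
no error term.
\end{abstract}

\section{Introduction}

The running time of the Branch-and-Bound method depends heavily on the rule which selects the branching variable. Good
rules normally inspect the coefficients of the problem. In this paper we determine how much this inspection is worth in
the worst case. We deal with the problem
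\begin{equation}
\label{eq:prob}
\begin{array}{l}
\mbox{maximize } \sum_{i=1}^n c_i x_i,\\
\mbox{subject to } \sum_{i=1}^n w_{ji} x_i \leq C_j,\quad j=1,\dots,d,\\
x_i \in \{0,1\},\quad i=1,\dots,n,
\end{array}
\end{equation}
with non-negative integer data. The case $d=1$, $c_i=w_{1i}$ is the {\em subset sum problem}. As in Kolpakov and
Posypkin~\cite{KP15}, a subproblem is closed exactly when all its completions are feasible or all are infeasible. A tree
with $L$ leaves costs $2L-1$ steps, so we count leaves.

Examples with equal weights, due to Jeroslow~\cite{Jeroslow} and Finkelshtein~\cite{Finkel}, show that exponential trees
are unavoidable. The second of them needs $\binom{n+1}{\lfloor n/2\rfloor+1}$ leaves, which is the sum of the two middle
binomial coefficients. Grishukhin~\cite{Grish} proved the matching upper bound for the {\em majoritarian} rule, which
branches on the heaviest free item. In~\cite{KP15} the leaves of the majoritarian tree were identified with two antichains
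in the Boolean cube, and the bound was refined in terms of the least number $t$ such that no $t$ items fit together. For
$t\le\lfloor n/2\rfloor+1$ the refined bound is $\binom nt+\binom n{t-1}$. Later the majoritarian rule was shown to be
optimal on every subset sum instance~\cite{KP18}. Bounds valid for all branching rules were given in~\cite{KP10}, but such
bounds must be much weaker, since a bad rule can produce $2^n$ leaves. It is pointed out in~\cite{KP15} that the antichain
bounds are specific to the majoritarian rule.

This raises the question whether a rule has to know the weights at all. We call a rule {\em blind} if the branching
variable is a fixed function of the current partial assignment. One blind rule must serve all instances, and an instance
may be designed against it. For example, every fixed order of variables has a subset sum instance with $2^n$ leaves. We
obtain the following answer.
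\begin{itemize}
\item With any number of constraints, a uniformly random order of variables satisfies the two-term bounds above in
expectation (Theorem~\ref{th:random}). So they also hold for a suitable order chosen from the data. This elementary fact
is our benchmark.
\item With an unrestricted number of constraints, the best guarantee of a blind rule is asymptotically a sum of three
binomial coefficients, uniformly in $t$. For $t\le n/16$ it is exactly this sum (Theorem~\ref{th:main}). Here the rule may
depend on $n$ and $t$. If $t$ is not restricted, blindness costs a factor $3/2+o(1)$, and this factor is attained by an
explicit rule computable in polynomial time (Theorem~\ref{th:explicit}).
\item With at most $n^{1/9}$ constraints, and in particular for subset sum, the worst case of the same explicit rule
exceeds Grishukhin's bound only by a factor $1+o(1)$. A non-explicit blind rule achieves this for up to $2^{n/3}$
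constraints (Theorem~\ref{th:few}).
\end{itemize}
The constant $3/2$ also occurs in~\cite{KP08}, in a lower bound for one particular data-dependent rule (branching on the
fractional variable). Our lower bound concerns all blind rules and is proved independently of that result.

Several of our tools are classical. We average over permutations as in Lubell~\cite{Lubell}, and we control monotone
functions by chain covers as in Hansel~\cite{Hansel}, although our chains consist of subcubes rather than points. The
explicit rule uses universal hashing~\cite{CW} and the Fourier tail bound for monotone functions~\cite{BT}. It takes its
random seed from its own input, an idea used in derandomization by Goldreich and Wigderson~\cite{GW}.

\section{Preliminaries}
\label{sec:pre}

Let $B^n=\{0,1\}^n$ with the componentwise order. The {\em weight} $|x|$ of a tuple $x$ is the number of its ones. We
write $x^{i,0}$ and $x^{i,1}$ for $x$ with the $i$-th component set to $0$ and to $1$, and $z^+=\max(z,0)$.

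We identify problem~(\ref{eq:prob}) with the function $f$ on $B^n$ which equals $1$ on infeasible tuples and $0$ on
feasible ones. This function is monotone and $f(0,\dots,0)=0$. Every such function arises: take one constraint
$\sum_{i\in S}x_i\le |S|-1$ for each minimal set $S$ on which it equals~$1$.

For $1\le t\le n$ let $\M(n,t)$ be the class of problems in which all tuples of weight at least $t$ are infeasible. Thus
$\M(n,n)$ contains every problem except the trivial ones with $f\equiv0$. Put $t^*=\min(t,\lfloor n/2\rfloor+1)$ and
\[
\Sigma_2(n,t)=\binom n{t^*}+\binom n{t^*-1}=\binom{n+1}{t^*},\qquad
\Sigma_3(n,t)=\Sigma_2(n,t)+\binom n{t^*-2}.
\]
We abbreviate $\Sigma_j(n,n)$ to $\Sigma_j(n)$. This is the sum of the $j$ middle binomial coefficients.

A {\em subproblem} $Q$ is an assignment of values to some of the variables. Its {\em dimension} is the number of free
variables. Its {\em $0$-complement} $Q^0$ and {\em $1$-complement} $Q^1$ are obtained by setting all free variables to $0$
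and to $1$ respectively. The method closes $Q$ if $f(Q^0)=1$ or $f(Q^1)=0$; for $d=1$ these are the conditions C0 and C1
of~\cite{KP15}. Otherwise $Q$ is {\em decomposed} by fixing one free variable in both ways.

A {\em rule} $T$ assigns a free variable to every subproblem of positive dimension. Applying it without ever closing a
subproblem, we get a complete binary tree of depth $n$. By {\em nodes} we always mean the $2^n-1$ inner nodes of this
complete tree. If $f$ is non-constant on a node, it is non-constant on all its ancestors. Hence the method decomposes exactly
the nodes with $f(Q^1)-f(Q^0)=1$, and the number of leaves it produces is
\begin{equation}
\label{eq:L}
L(T,f)=1+\sum_Q\bigl(f(Q^1)-f(Q^0)\bigr).
\end{equation}
The two quantities to be compared are
\[
L_{\rm informed}(n,t)=\max_{f\in\M(n,t)}\min_T L(T,f),\qquad
L_{\rm blind}(n,t)=\min_T\max_{f\in\M(n,t)} L(T,f).
\]

The {\em word} of a node or of a tuple is the sequence of values assigned on the way to it from the root. For every rule,
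the nodes correspond bijectively to the binary words of length less than $n$. Let $\alpha(x)$ and $\beta(x)$ be the lengths
of the terminal run of zeros and of the terminal run of ones in the word of $x\in B^n$. Exactly one of these numbers is
positive. There are $\alpha(x)$ nodes with $Q^0=x$ and $\beta(x)$ nodes with $Q^1=x$, so~(\ref{eq:L}) gives the following.

\begin{utv}
\label{utv:lin}
$L(T,f)=1+\sum_{x\in B^n}(\beta(x)-\alpha(x))f(x)$.
\end{utv}

We will also use the fact that the number of words with at most $i$ ones and at most $j$ zeros is
\begin{equation}
\label{eq:words}
\sum_{i'\le i}\sum_{j'\le j}\binom{i'+j'}{i'}=\binom{i+j+2}{i+1}-1.
\end{equation}

\section{The blind Branch-and-Bound algorithm}
\label{sec:alg}

We now define the explicit rule $T^*$. Let $n$ be sufficiently large and
\[
H=\lceil\log_2 n\rceil,\quad \kappa=\lceil n^{1/8}\rceil,\quad D=\lceil n^{5/8}\rceil,\quad K=3\kappa+1.
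\]
Choose $m\in\{KD,KD+1\}$ so that $n-m=2r$ is even. Then $m=O(n^{3/4})$. Write $x=(p,y)$ with $p\in B^m$ and $y\in B^{2r}$.

\medskip
{\bf\underline{Rule $T^*$}}

{\bf Step 1.} Branch on the variables of $p$ in their natural order. The {\em seed} $\theta=\theta(p)\in B^K$ consists of
the parities of $K$ fixed disjoint blocks of $p$, each of length $D$. Read it as one bit $\eta$ and three elements
$\xi_0,\xi_1,\zeta$ of the field of order $2^\kappa$.

{\bf Step 2.} Let $u$ be the first half of $y$ if $\eta=0$ and the second half if $\eta=1$. Let $v$ be the other half.
Branch on the variables of $u$ in their natural order.

{\bf Step 3.} Compute $\xi_0+\xi_1\sum_{i=1}^r u_i\zeta^i$, read it as an integer in $[0,2^\kappa)$, and reduce it modulo
$r(r-1)\cdots(r-H+1)$. Decode the result as a sequence of $H$ distinct variables of $v$, called the {\em tail} of $u$.

{\bf Step 4.} Branch on the variables of $v$ outside the tail in their natural order, and then on the variables of the tail
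in the order given by the tail.
\medskip

The field can be constructed deterministically in polynomial time~\cite{Shoup}, so the branching variable is computable in
time polynomial in $n$.

\begin{utv}
\label{utv:pair}
Fix $\eta$ and $u\ne u'$, and let $\xi_0,\xi_1,\zeta$ be independent and uniform. Then the tails of $u$ and $u'$ are
within total variation distance $\delta=2^{-\kappa/2}$ of two independent uniformly random tails.
\end{utv}
{\bf Proof.} The polynomial $\sum_i(u_i-u'_i)\zeta^i$ is non-zero and has at most $r$ roots. If $\zeta$ is not a root, the
two field elements computed in Step~3 are independent and uniform. The reduction changes each distribution by at most
$r^H2^{-\kappa}$. Finally, $(r+2r^H)2^{-\kappa}\le\delta$ for large $n$. $\Box$

\section{Basic properties of branching trees}
\label{sec:basic}

\subsection{Central nodes and chains of nodes}

Put $k=t^*-1$. A node $Q$ is called {\em central} if $|Q^0|\le k\le|Q^1|$, and {\em low} if $|Q^1|<k$.

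\begin{lem}
\label{lem:lower}
Every rule $T$ has exactly $\Sigma_3(n,t)-1$ central nodes, and there is a problem $f\in\M(n,t)$ for which all of them are
decomposed.
\end{lem}
{\bf Proof.} Central nodes correspond to the words of length less than $n$ with at most $k$ ones and at most $n-k$ zeros.
By~(\ref{eq:words}) their number is
\[
\binom{n+2}{k+1}-1-\binom nk=\binom n{k+1}+\binom nk+\binom n{k-1}-1.
\]
Let $f(x)=1$ if $|x|>k$ and $f(x)=0$ if $|x|<k$. For $|x|=k$ let $f(x)$ be the last letter of the word of $x$. Then
$f\in\M(n,t)$. For every node $Q$ the word of $Q^0$ ends with $0$ and the word of $Q^1$ ends with $1$. So $f(Q^0)=0$ and
$f(Q^1)=1$ whenever $Q$ is central. $\Box$

A {\em link} from $Q$ to $R$ is a pair of nodes such that $Q$ is low and $R^0$ is obtained from $Q^1$ by changing one zero
to one. In this case $|R^0|\le k$, so $R$ is low or central. Suppose that each link carries a non-negative {\em load}.
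Denote by ${\rm out}(Q)$ and ${\rm in}(R)$ the total loads of the links leaving $Q$ and entering $R$, and put
\[
\Delta=\sum_{Q\ {\rm low}}(1-{\rm out}(Q))^++\sum_R({\rm in}(R)-1)^+.
\]

\begin{lem}
\label{lem:chains}
If $t\le\lfloor n/2\rfloor+1$, then $L(T,f)\le\Sigma_3(n,t)+\Delta$ for all $f\in\M(n,t)$.
\end{lem}
{\bf Proof.} Let $A$ be a set of low nodes and $A'$ the set of nodes reached by links from $A$. The load leaving $A$ is at
most the load entering $A'$, so
\[
|A|-|A'|\le\sum_{Q\in A}(1-{\rm out}(Q))+\sum_{R\in A'}({\rm in}(R)-1)\le\Delta.
\]
By the deficiency form of Hall's theorem, for all but at most $\Delta$ low nodes we can select one outgoing link so that
the selected links enter distinct nodes. Weights increase along links, so the selected links split the set of low and
central nodes into paths. Each path ends at a central node or at an exceptional low node. Thus there are at most
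$\Sigma_3(n,t)-1+\Delta$ paths.

A decomposed node has a feasible $0$-complement, so it is low or central. Along a path $Q_1,Q_2,\dots$ we have
$Q_1^0\le Q_1^1\le Q_2^0\le Q_2^1\le\dots$. Since $f$ is monotone, at most one node of each path is decomposed. $\Box$

\subsection{Two-phase rules}

In this subsection $M=\lfloor n/2\rfloor$, $N=n-M$, and $x=(u,v)$ with $u\in B^M$, $v\in B^N$. A {\em two-phase rule}
branches on $u$ in the natural order and then on $v$ in an order $\pi_u$ depending on $u$. Only links which change a
component of $u$ are used; all other links get load zero.

\begin{lem}
\label{lem:small}
If $t\le n/16$, then some two-phase rule admits loads with $\Delta=0$.
\end{lem}
{\bf Proof.} Here $k=t-1\le M/8$. If $k\le1$ there are no low nodes, so let $k\ge2$. For each residue $s$ modulo $M$ choose
an order $\rho_s$ of the variables of $v$ as follows. The last variables of these $M$ orders are fixed and distinct, and
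the remaining variables are ordered uniformly and independently. Let $\beta_s(v)$ be the length of the terminal run of ones
of $v$ in the order $\rho_s$. We claim that with positive probability
\begin{equation}
\label{eq:exp}
\sum_s\beta_s(v)<M-k\quad\mbox{for all $v$ with }|v|\le k.
\end{equation}

It is enough to consider $|v|=k$. The set $J=\{s:\beta_s(v)>0\}$ is determined by $v$, and $|J|\le k$. If~(\ref{eq:exp})
fails for $v$, there are integers $l_s\ge0$, $s\in J$, with sum $M-2k$ such that the $l_s$ variables immediately before the
last one in $\rho_s$ equal $1$ in $v$. There are at most $2^{M-1}$ such collections $(l_s)$, and each occurs with
probability at most $(k/N)^{M-2k}\le 8^{-3M/4}$. There are at most $2^{M+1}$ tuples $v$. Since $2^{2M}8^{-3M/4}<1$, the
claim follows.

Fix orders satisfying~(\ref{eq:exp}) and let $\pi_u=\rho_{s(u)}$, where $s(u)=\sum_i iu_i \bmod M$. Let $Q$ be a low node
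with $Q^1=(u,v)$. The $M-|u|$ tuples $u^{i,1}$ with $u_i=0$ have distinct residues, and hence distinct last variables. So
at least $M-|u|-|v|\ge M-k$ of the tuples $(u^{i,1},v)$ have a word ending with zero, and each of them gives a link from
$Q$. On the other hand, if $R$ is low or central and $R^0=(u,v)$, then the number of links entering $R$ is
\[
\sum_{i:\,u_i=1}\beta(u^{i,0},v)\le\sum_s\beta_s(v)<M-k.
\]
Thus the load $1/(M-k)$ on every link used gives $\Delta=0$. $\Box$

\begin{lem}
\label{lem:mid}
Let $\lambda\ge1$ and $n/16<t\le n/2-\lambda\sqrt n$. Then some two-phase rule admits loads with
$\Delta=O(1/\lambda)\binom nk$, where the implied constant is absolute.
\end{lem}
{\bf Proof.} We may assume that $n$ is large. Choose the orders $\pi_u$ uniformly and independently. Call $(u,v)$
{\em typical} if both $|u|/M$ and $|v|/N$ lie in $[1/20,2/3]$. For a fixed $v$ with $|v|/N$ in this interval, the pairs
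$(\alpha(u,v),\beta(u,v))$ are independent for different $u$. Their means are
\[
\bar\alpha(v)=\frac{N-|v|}{|v|+1},\qquad \bar\beta(v)=\frac{|v|}{N-|v|+1},
\]
which lie between positive constants. Their second moments are bounded, because a terminal run has length at least $h$
with probability at most $(19/20)^h$.

If $Q^1=(u,v)$ is typical, put the load $1/((M-|u|)\bar\alpha(v))$ on every link used from $Q$. Otherwise put zero. Then
${\rm out}(Q)$ depends only on $Q^1$, and ${\rm in}(R)$ only on $R^0$. With the obvious notation,
\[
\Delta=\sum_{|x|<k}\beta(x)(1-{\rm out}(x))^++\sum_{|x|\le k}\alpha(x)({\rm in}(x)-1)^+.
\]
For a typical $x=(u,v)$ the variable
\[
{\rm out}(x)=\frac1{(M-|u|)\bar\alpha(v)}\sum_{i:\,u_i=0}\alpha(u^{i,1},v)
\]
is independent of $\beta(x)$ and has mean $1$ and variance $O(1/n)$. So the term of $x$ in the first sum has expectation
$O(n^{-1/2})$. For any other $x$ this term is at most $n$.

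In the second sum ${\rm in}(x)=0$ unless the tuples $(u^{i,0},v)$ with $u_i=1$ are typical. If they are, ${\rm in}(x)$ is
independent of $\alpha(x)$, has variance $O(1/n)$, and has mean
\[
\frac{|u|\,\bar\beta(v)}{(M-|u|+1)\bar\alpha(v)}
=\frac{|u|}{M-|u|+1}\cdot\frac{|v|}{N-|v|}\cdot\frac{|v|+1}{N-|v|+1}\le1+O\Bigl(\frac{z(x)}n\Bigr),
\]
where $z(x)=(|u|-M/2)^++(|v|-N/2)^+$. So the term of $x$ has expectation $O(n^{-1/2}+z(x)/n)$.

Let $x$ be uniform among the tuples of a given weight $\ell\in[n/18,k]$. Then $|u|$ and $|v|$ are hypergeometric with means
$\ell M/n\le M/2$ and $\ell N/n\le N/2$. By Hoeffding's inequality for sampling without replacement~\cite{Hoeffding}, the
mean of $z(x)$ is $O(\sqrt n)$, and $x$ is typical except with exponentially small probability. The tuples of weight below
$n/18$ contribute $O(n)$ each in expectation, and their number is exponentially smaller than $\binom nk$. Therefore
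\[
\E\Delta=O(n^{-1/2})\sum_{\ell\le k}\binom n\ell.
\]
For $\ell\le k$ we have $\binom n{\ell-1}/\binom n\ell\le1-2\lambda/\sqrt n$. So the last sum is at most
$\frac{\sqrt n}{2\lambda}\binom nk$. $\Box$

\subsection{Fourier estimates for the rule $T^*$}

When $t$ is within $O(\sqrt n)$ of $n/2$, the error in Lemma~\ref{lem:mid} is as large as the main term, and a finer
argument is needed. We return to the notation of Section~\ref{sec:alg}.

Let $x=(p,y)$ be uniform in $B^n$. Then $\theta(p)$ is uniform in $B^K$ and independent of $y$. We write $\|\cdot\|$ for
the $L^2$-norm, and $\tilde O$ hides a power of $\log n$. Put $\varepsilon_i=2x_i-1$ and
$\varepsilon_S=\prod_{i\in S}\varepsilon_i$. For a part $z$ of $x$, let $\mu(z)$ be the average of $\varepsilon_i$ over
the components of $z$.

The numbers $\min(\alpha(x),H)$ and $\min(\beta(x),H)$ depend only on $\theta$ and $y$. We denote them by
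$\alpha_\theta(y)$ and $\beta_\theta(y)$. They count the nodes of dimension at most $H$ with $Q^0=x$ and with $Q^1=x$.
There are $2^{n-H}-1$ nodes of larger dimension, so~(\ref{eq:L}) gives
\begin{equation}
\label{eq:trunc}
2^{-n}L(T^*,f)\le\frac1n+\E\bigl[(\beta_\theta-\alpha_\theta)f\bigr].
\end{equation}
Let $a(v)$ and $b(v)$ be the means of $\alpha_\theta(y)$ and $\beta_\theta(y)$ when the tail is replaced by a uniformly
random one. Clearly $0\le a,b\le H$.

\begin{utv}
\label{utv:ab}
The norms of $a(v)-1+2\mu(v)$ and of $b(v)-1-2\mu(v)$ are $\tilde O(1/n)$.
\end{utv}
{\bf Proof.} Let $\mu_j$ be the average of $\varepsilon_S$ over all sets $S$ of $j$ variables of $v$. The indicator that
$h$ given variables equal $1$ is the product of the factors $(1+\varepsilon_i)/2$. Hence
\[
b(v)=\sum_{h=1}^H2^{-h}\sum_{j=0}^h\binom hj\mu_j.
\]
The coefficients of $\mu_0=1$ and $\mu_1=\mu(v)$ are $1-2^{-H}$ and $2-(H+2)2^{-H}$. For $2\le j\le H$ we have
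$\|\mu_j\|=\binom rj^{-1/2}=O(1/n)$, and the sum of all coefficients is $H$. The statement for $a$ follows by changing the
signs of all $\varepsilon_i$. $\Box$

The next lemma shows that, against any monotone $f$, a function of small norm may be replaced by its average over the
seed.

\begin{lem}
\label{lem:seed}
Let $G_\theta(y)$ be a real function, $\bar G(y)$ its average over $\theta$, and $c>0$ a constant. Suppose that
$\|G\|=\tilde O(n^{-1/2})$ and $\|\bar G-c\mu(y)\|=\tilde O(1/n)$. Then for all $f\in\M(n,t)$
\[
2^n\,\E\bigl[G_{\theta(p)}(y)f(p,y)\bigr]\le c\binom{n-1}{t^*-1}+\tilde O(2^nn^{-5/8}).
\]
\end{lem}
{\bf Proof.} Fix $y$, and let $F(p)=f(p,y)$ and $\hat F(S)=\E[F\varepsilon_S]$. The probability that changing $p_i$ changes
$F$ is $4\sum_{S\ni i}\hat F(S)^2$. Since $F$ is monotone, this probability also equals $2\hat F(\{i\})$. So, as
in~\cite{BT},
\[
\sum_{|S|\ge D}\hat F(S)^2\le\frac1D\sum_S|S|\hat F(S)^2=\frac1{2D}\sum_{i=1}^m\hat F(\{i\})\le\frac{\sqrt m}{2D}
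=O(n^{-1/4}).
\]
As a function of $p$, the difference $G_{\theta(p)}(y)-\bar G(y)$ is a linear combination of the $\varepsilon_S$ for which
$S$ is a non-empty union of blocks. All these sets have $|S|\ge D$. Applying the Cauchy--Schwarz inequality in $p$ and then
in $y$, we get
\[
|\E[(G-\bar G)f]|=O(n^{-1/8})\|G\|=\tilde O(n^{-5/8}).
\]
Also $\|\mu(y)-\mu(x)\|^2=\frac1{n-m}-\frac1n=O(n^{-5/4})$. Thus $\E[Gf]\le c\,\E[\mu(x)f]+\tilde O(n^{-5/8})$.

We have $\mu(x)\le0$ for $|x|<t^*$. For $|x|\ge t^*$, either $f(x)=1$ (if $t^*=t$) or $\mu(x)>0$ (if $t^*<t$). Therefore
\[
\sum_x\mu(x)f(x)\le\sum_{|x|\ge t^*}\mu(x)=\sum_{j\ge t^*}\left(\binom{n-1}{j-1}-\binom{n-1}j\right)=\binom{n-1}{t^*-1}.
\quad\Box
\]

Lemma~\ref{lem:seed} cannot be applied directly to $\beta_\theta-\alpha_\theta$, whose norm is at least $1$. We first add a
term which has non-negative correlation with every monotone function and cancels most of this norm. It plays the role of
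the loads on links.

\begin{lem}
\label{lem:flow}
There is a function $G$ which satisfies the assumptions of Lemma~\ref{lem:seed} with $c=6$ and such that
$\E[(\beta_\theta-\alpha_\theta)f]\le\E[Gf]$ for every monotone $f$.
\end{lem}
{\bf Proof.} Let $i$ range over the $r$ variables of $u$, and put
\[
G_\theta(y)=\beta_\theta(y)-\alpha_\theta(y)+\frac2r\sum_i\varepsilon_i\,\beta_\theta(y^{i,0})\,\alpha_\theta(y^{i,1}).
\]
For a fixed $p$ the factor of $\varepsilon_i$ is non-negative and does not depend on the $i$-th variable. By monotonicity
of $f$, each term of the sum gives a non-negative contribution to $\E[Gf]$. This proves the inequality.

Separating the terms with $u_i=0$ from those with $u_i=1$, we obtain
$G=\beta_\theta(y)(1-U)-\alpha_\theta(y)(1-V)$, where
\[
U=\frac2r\sum_{i:\,u_i=0}\alpha_\theta(y^{i,1}),\qquad V=\frac2r\sum_{i:\,u_i=1}\beta_\theta(y^{i,0}).
\]
Fix $y$ and $\eta$, and average over $\xi_0,\xi_1,\zeta$. Each term of $G$, $U^2$ and $V^2$ involves at most two tails. By
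Proposition~\ref{utv:pair} we may treat the tails of different tuples as independent and uniform, at the cost of an error
$O(H^2\delta)$.

Then $U$ and $V$ have means $(1-\mu(u))a(v)$ and $(1+\mu(u))b(v)$, and variances at most $4H^2/r$. Since
$\|\mu(u)\|=\|\mu(v)\|=r^{-1/2}$, Proposition~\ref{utv:ab} shows that $\|1-U\|$ and $\|1-V\|$ are $\tilde O(n^{-1/2})$.
Hence $\|G\|=\tilde O(n^{-1/2})$.

In the same way, the mean of $G$ for fixed $y$ and $\eta$ is
\[
b(v)-a(v)+2\mu(u)a(v)b(v)+O(H^2\delta).
\]
We have $\|ab-1\|=\tilde O(n^{-1/2})$, and $u$ is independent of $v$, so $\|\mu(u)(ab-1)\|=\tilde O(1/n)$. Thus this mean
differs from $4\mu(v)+2\mu(u)$ by a function of norm $\tilde O(1/n)$. Changing $\eta$ exchanges $u$ and $v$, so the average
of $4\mu(v)+2\mu(u)$ over $\eta$ is $6\mu(y)$. $\Box$

\section{The complexity bounds}
\label{sec:bounds}

We begin with the benchmark. Put the items into the knapsack one at a time in a uniformly random order, and let $\tau$ be
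the number of items at the first moment when the selection is infeasible. In reliability theory the distribution of $\tau$
is known as the signature of a system~\cite{Samaniego}.

\begin{teor}
\label{th:random}
Let $f\in\M(n,t)$, and let $T$ branch on the variables in a uniformly random order. Then
\[
\E\,L(T,f)=\E\binom{n+1}\tau\le\Sigma_2(n,t).
\]
Moreover, $L_{\rm informed}(n,t)=\Sigma_2(n,t)$.
\end{teor}
{\bf Proof.} Consider the node $Q$ with a given word containing $i$ ones and $j$ zeros. Then $Q^0$ and $Q^1$ are uniformly
distributed among the tuples of weights $i$ and $n-j$. The fraction of infeasible tuples of weight $\ell$ is
$\mathbf P(\tau\le\ell)$. Hence
\[
\E[f(Q^1)-f(Q^0)]=\mathbf P(i\le\tau-1,\ j\le n-\tau).
\]
Summing over all words and using~(\ref{eq:L}) and~(\ref{eq:words}), we obtain the identity. The inequality holds because
$\tau\le t$. In particular, some order gives at most $\Sigma_2(n,t)$ leaves. For the single constraint $|x|\le t^*-1$,
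every rule gives exactly $\binom{n+1}{t^*}$ leaves by~(\ref{eq:words}). $\Box$

\begin{teor}
\label{th:explicit}
For every $f\in\M(n,t)$,
\[
L(T^*,f)\le6\binom{n-1}{t^*-1}+\tilde O(2^nn^{-5/8}).
\]
In particular, $L(T^*,f)\le(1+O(n^{-1/9}))\Sigma_3(n)$ for every problem~(\ref{eq:prob}).
\end{teor}
{\bf Proof.} The first bound follows from~(\ref{eq:trunc}) and Lemmas~\ref{lem:flow} and~\ref{lem:seed}. For the second,
take $t=n$. Then $6\binom{n-1}{\lfloor n/2\rfloor}=(1+O(1/n))\Sigma_3(n)$, and $\Sigma_3(n)$ has order $2^nn^{-1/2}$.
$\Box$

We can now state the main result.

\begin{teor}
\label{th:main}
For all $1\le t\le n$ we have $L_{\rm blind}(n,t)\ge\Sigma_3(n,t)$, with equality if $t\le n/16$. As $n\to\infty$,
uniformly in $t$,
\[
L_{\rm blind}(n,t)=(1+o(1))\,\Sigma_3(n,t).
\]
\end{teor}
{\bf Proof.} The lower bound is Lemma~\ref{lem:lower}. The equality for $t\le n/16$ follows from Lemmas~\ref{lem:chains}
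and~\ref{lem:small}. Put $\lambda=(\ln n)^{1/4}$. For $n/16<t\le n/2-\lambda\sqrt n$ apply Lemmas~\ref{lem:chains}
and~\ref{lem:mid}.

In the remaining case $t^*=n/2+O(\lambda\sqrt n)$. Then both $6\binom{n-1}{t^*-1}$ and $\Sigma_3(n,t)$ equal
$(3+o(1))\binom n{t^*}$. By Stirling's formula $\binom n{t^*}=2^nn^{-1/2}e^{-O(\lambda^2)}=2^nn^{-1/2-o(1)}$, so the error
term in Theorem~\ref{th:explicit} is negligible. $\Box$

\begin{sled}
If $n\to\infty$ and $t/n\to\gamma$, then $L_{\rm blind}(n,t)/L_{\rm informed}(n,t)$ tends to $1+\gamma^2/(1-\gamma)$ for
$\gamma\le1/2$, and to $3/2$ for $\gamma\ge1/2$.
\end{sled}

The problem constructed in Lemma~\ref{lem:lower} may have exponentially many constraints. The next theorem shows that the
factor $3/2$ cannot be forced with fewer.

\begin{teor}
\label{th:few}
The bound $L(T,f)\le(1+O(n^{-1/9}))\Sigma_2(n)$ holds
\begin{enumerate}
\item for $T=T^*$ and all problems with $d\le n^{1/9}$ constraints, in particular for all subset sum problems;
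\item for some rule $T$ depending only on $n$ and all problems with $d\le2^{n/3}$ constraints.
\end{enumerate}
\end{teor}
{\bf Proof.} Let $g_\theta(y)=b(v)-a(v)$. By Proposition~\ref{utv:ab} this function satisfies the assumptions of
Lemma~\ref{lem:seed} with $c=4$. Note that $4\binom{n-1}{\lfloor n/2\rfloor}=(1+O(1/n))\Sigma_2(n)$. For a Boolean function
$F$ on $B^{2r}$ put
\[
Z_\theta(F)=\E_y\bigl[(\beta_\theta-\alpha_\theta-g_\theta)F\bigr].
\]
By~(\ref{eq:trunc}) it suffices to prove that
\begin{equation}
\label{eq:Z}
\E_p\,\bigl|Z_{\theta(p)}(f(p,\cdot))\bigr|\le1/n.
\end{equation}
For fixed $F$ and $\eta$, the value $Z_\theta(F)$ is the average of $2^r$ terms, one for each $u$. The term of $u$ depends
only on the tail of $u$, is at most $2H$ in absolute value, and has mean zero if this tail is uniform.

1. By Proposition~\ref{utv:pair}, $\E_\theta Z_\theta(F)^2\le4H^2(2^{-r}+2\delta)$ for every fixed $F$. The functions
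$f(p,\cdot)$ all have the same weights and differ only in their capacities. For each constraint, the sets of tuples $y$
satisfying it with various capacities are nested. Group these sets by the integer part of $n^2$ times their measure, and
choose one set from each group. Two sets of one group differ on measure less than $n^{-2}$.

Taking intersections of the chosen sets, we obtain a family $\cal F$ of at most $(n^2+1)^d=2^{o(\kappa)}$ functions which
does not depend on $p$. Every $f(p,\cdot)$ differs from a member of $\cal F$ on measure at most $d/n^2$. So the left side
of~(\ref{eq:Z}) is at most
\[
\frac{2Hd}{n^2}+\E_\theta\max_{F\in\cal F}|Z_\theta(F)|
\le\frac{2Hd}{n^2}+\bigl(4H^2|{\cal F}|(2^{-r}+2\delta)\bigr)^{1/2}=o(1/n).
\]

2. Replace Step~3 by a table which assigns a tail to each pair $(\eta,u)$. Inequality~(\ref{eq:trunc}) remains valid.
Choose the entries of the table uniformly and independently. By Hoeffding's inequality~\cite{Hoeffding}, for fixed $F$ and
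$\eta$ we have $|Z_\theta(F)|>1/n$ with probability at most $2\exp(-2^r/(8H^2n^2))$.

There are at most $2^{n^2}$ threshold functions of $2r\le n$ variables~\cite{Muroga}. So at most $2^{n^22^{n/3}}$ functions
$F$ can be described by at most $2^{n/3}$ constraints. Since $r=n/2-o(n)$, some table gives $|Z_\theta(F)|\le1/n$ for all
these $F$ and both values of $\eta$. This implies~(\ref{eq:Z}). $\Box$

The error term in Theorem~\ref{th:few} cannot be removed, even for one constraint.

\begin{utv}
For $n\ge2$ every rule has a subset sum instance with $\Sigma_2(n)+\lfloor n/2\rfloor$ leaves.
\end{utv}
{\bf Proof.} Let $k=\lfloor n/2\rfloor$, and let $z$ be the tuple whose word consists of $n-k$ zeros followed by $k$ ones.
Take the weights $k+z_i$ and the capacity $k(k+1)-1$. The infeasible tuples are $z$ and all tuples of weight greater than
$k$. By Proposition~\ref{utv:lin} the number of leaves is greater by $\beta(z)=k$ than for the constraint $|x|\le k$.
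$\Box$

\section{Comparison of bounds}
\label{sec:comp}

The table lists the worst-case number of leaves for four ways of choosing the branching variable.

\begin{center}
{\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|}
\hline
Rule & All subset sum problems & Class $\M(n,t)$\\
\hline
Best rule for the instance & $\Sigma_2(n)$ \cite{Finkel,Grish} & $\Sigma_2(n,t)$\\
\hline
Random order (mean) & $\Sigma_2(n)$ & $\Sigma_2(n,t)$\\
\hline
Best blind rule & $(1+o(1))\Sigma_2(n)$ & $(1+o(1))\Sigma_3(n,t)$\\
\hline
Order fixed in advance & $2^n$ & $\sum_{j\le t}\binom nj$\\
\hline
\end{tabular}}
\end{center}

To verify the last row, let $x_n$ be the last variable of the order. For the weights $1,\dots,1,n$ and the capacity $n-1$,
every node is decomposed. In the class $\M(n,t)$ only the nodes whose words have fewer than $t$ ones can be decomposed, and
there are $\sum_{j=1}^t\binom nj$ of them. All of them are decomposed under the constraints $x_n\le0$ and $|x|\le t-1$.

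Thus a rule which merely reacts to the values already assigned improves the worst case of a fixed order by a factor of
order $\sqrt n$. Access to the data gives a further factor of at most $3/2+o(1)$. These are statements about worst cases.
On an individual instance the majoritarian rule may be far better than a blind one.

\section{Conclusion}
\label{sec:conc}

For the method with the two feasibility tests, the classical worst-case bound for subset sum can be attained
asymptotically without reading the weights. For arbitrary systems of knapsack constraints, a blind deterministic rule pays
asymptotically one more binomial coefficient.

We proved the exact equality $L_{\rm blind}(n,t)=\Sigma_3(n,t)$ only for $t\le n/16$, and we do not know whether it holds
for all $n$ and $t$. It also remains to find how many constraints are needed to force the factor $3/2+o(1)$ against every
blind rule. By Theorem~\ref{th:few} and Lemma~\ref{lem:lower}, for large $n$ this number lies between $2^{n/3}$ and
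$2^n$.

\end{document}
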